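# Prescribing Which Initial Imbalance Ratios Recover a Single-Neuron Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Bai and Zhang showed that, as the initialization scale tends to zero, the trajectory of a two-layer network depends on the initialization only through the *initial imbalance ratio*. In their experiments with a single-neuron target, the set of ratios that recover the target grows with the sample size until it contains every ratio. We show that, for suitable input distributions, this set can be prescribed almost arbitrarily.

Consider gradient flow on a bias-free tanh network of any width $m\ge2$. Let $A$ and $B$ be disjoint compact sets of ratios, taken up to signs and permutations, whose entries have distinct nonzero magnitudes. For every tanh neuron whose input weight is small relative to its output weight, in sufficiently high dimension, we construct an input distribution on which ratios in $A$ recover the neuron exactly and ratios in $B$ do not. The construction is stable, so it applies to smooth densities and, with high probability, to all large i.i.d. samples. Its main step is to show that the training inputs can make gradient flow compute any continuous function of the ratio on such a compact set, to any accuracy.

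## 1 Introduction

Learning one neuron with a wider network is a basic test case for overparameterization. Zhao, Bai and Zhang [1] used it to separate the roles of initialization and sample size. They proved that under vanishing initialization the trajectory is determined by one unit vector in $\mathbb R^m$, the initial imbalance ratio. If the limit trajectory converges to a local minimum, the ratio also determines the convergence point, and does so continuously.

Their experiments suggest more structure. With two neurons, one threshold on the ratio decides which branch of the target set is reached. Once the sample size equals the number of parameters, every ratio recovers the target. It is natural to ask whether some of this structure holds for all input distributions. One might hope that a few statistics of the ratio suffice, that the recovering ratios form a simple set, or at least that enough noiseless data make the ratio irrelevant.

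We show that none of these holds. Our results concern gradient flow on bias-free tanh networks, ratios without ties or zeros, and input distributions that we construct in high dimension.

**Dependence of the convergence point on the ratio.** On a suitable subspace of inputs, the learned input weights can approximate any continuous function on a compact set of ratios, while the training loss tends to zero (Theorem 1).

**Dependence of recovery on the ratio.** For targets whose input weight is small relative to the output weight, exact recovery and failure can be assigned to any two disjoint compact sets of ratios (Theorem 2). So no coarser function of the ratio determines recovery in general.

**Dependence on sample size.** For the same targets, the pattern persists for all large samples and for the population loss. The probability of recovery from small Gaussian initialization can be placed near any number in $[0,1]$. Along a growing sample, the pattern can be changed at will any finite number of times (Section 5).

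## 2 Related works

The closest work is [1], whose limit trajectory builds on Li, Luo and Lyu [2]. The optimistic and separation sample sizes of [3, 4] describe when recovery is possible near the target set. They do not say which initializations reach it.

A single neuron with a fixed output weight and a monotone activation can be learned under mild assumptions on the inputs [5]. Overparameterized ReLU students were analysed for Gaussian inputs in [6] and for correlated inputs in [7]. On the negative side, Boursier and Flammarion [8] give a three-point dataset on which ReLU networks with small initialization reach a spurious stationary point. Young [9] constructs a monotone activation for which spherical SGD moves away from a single-neuron target. These works establish success or failure on particular data. We know of no earlier result that prescribes the set of successful initializations.

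Abbe and Sandon [10] make gradient descent emulate algorithms by designing the architecture and the initialization. Here the architecture and activation are fixed, the labels come from one neuron, and we design the inputs.

We borrow three ideas. Extracting polynomials by finite differences is standard in approximation theory [11]. Power sums are used in [12] to represent symmetric functions. Our local analysis through moments of a cluster of neurons and an explicit descent direction is in the spirit of [13, 14].

## 3 Preliminaries

### 3.1 Notations

Fix $m\ge2$. The network and the target are
$$f_\theta(x)=\sum_{i=1}^m a_i\tanh(w_i^\top x),\qquad f^*(x)=a_*\tanh(w_*^\top x),\qquad x\in\mathbb R^d .$$
The target set is $Q^*=\{\theta:f_\theta\equiv f^*\}$, and *recovery* means convergence to a point of $Q^*$. For a finite measure $\mu$ with bounded support, put
$$\ell_\mu(\theta)=\tfrac12\int(f_\theta-f^*)^2\,d\mu .$$
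This includes empirical and population losses. Multiplying $\mu$ by a constant only rescales time. Let $\phi_\mu(\theta_0,t)$ solve $\dot\theta=-\nabla\ell_\mu(\theta)$ from $\theta_0$.

Measures are compared in the weak topology, with supports in a fixed ball. Weak convergence then gives locally uniform convergence of $\ell_\mu$ and its derivatives. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Products and powers of vectors in $\mathbb R^m$ are entrywise.

### 3.2 Initial imbalance ratio and limit trajectory

Let $\gamma=\int f^*(x)\,x\,d\mu$. It is nonzero unless $f^*$ vanishes $\mu$-almost everywhere, since $a_*w_*^\top\gamma>0$. Following [1], put
$$C_i(\theta)=a_i\|\gamma\|+w_i^\top\gamma .$$
The initial imbalance ratio is $C/\|C\|$. Permuting neurons and changing the sign of a neuron commute with the flow. We therefore let $c(\theta)$ list the numbers $|C_i|/\|C\|$ in decreasing order. Under isotropic Gaussian initialization, $c(\theta)$ is uniformly distributed on
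$$\Delta=\{c\in\mathbb R^m:\ \|c\|=1,\ c_1>\dots>c_m>0\}.$$

For $c\in\Delta$, take any $\theta_0$ with $C(\theta_0)=2\|\gamma\|c$. By [1, Theorem 1], the *limit trajectory*
$$h_\mu(c,t)=\lim_{\alpha\to0}\phi_\mu\big(\alpha\theta_0,\ t+\|\gamma\|^{-1}\log(1/\alpha)\big)\tag{1}$$
exists and depends only on $c$. Its limit as $t\to\infty$, when it exists, is denoted $\theta^\infty_\mu(c)$. If this point is a local minimum, then by [1, Theorem 2] the map $\theta_\mu^\infty$ is continuous at $c$, and the convergence point from $\alpha\theta_0$ tends to $\theta_\mu^\infty(c)$ as $\alpha\to0$.

## 4 Effect of the imbalance ratio

### 4.1 Imbalance ratio and convergence point

Our first theorem is an approximate converse to this continuity statement.

**Theorem 1.** *Let $K\subset\Delta$ be compact, let $g_1,\dots,g_m:K\to\mathbb R^R$ be continuous, and let $\varepsilon>0$. There exist a dimension $d$, a single-neuron target on $\mathbb R^d$, a finitely supported measure $\mu$ and a matrix $E\in\mathbb R^{d\times R}$ with the following property. For every $c\in K$, the trajectory $h_\mu(c,\cdot)$ converges to a zero of $\ell_\mu$ whose neurons satisfy*
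$$|a_i-1|<\varepsilon,\qquad \|E^\top w_i-g_i(c)\|<\varepsilon .$$

Thus the learned function $x\mapsto f_\theta(Ex)$ approximates the arbitrary family $\sum_i\tanh(g_i(c)^\top x)$ on bounded sets. The proof is in Appendix A.3.

To see the mechanism, begin with one input on which tanh saturates. It makes the neurons nearly equal and stores $\log(c_i/c_j)$ in the small differences $a_i-a_j$. Next add inputs of rapidly decreasing mass, each with one new, very large coordinate. The flow fits them in turn, and each fit essentially changes only the weights on the new coordinate. Each input therefore acts as a gate that reads the earlier weights and writes new ones. We prove that these gates generate all continuous functions of the output weights.

### 4.2 Imbalance ratio and recovery

**Definition.** A measure $\mu$ *realizes* a pair $(A,B)$ of subsets of $\Delta$ if both conditions below hold.

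1. If $c(\theta_0)\in A$, then for all sufficiently small $\alpha>0$ the flow from $\alpha\theta_0$ converges to a point of $Q^*$.
2. If $c(\theta_0)\in B$, then for all sufficiently small $\alpha>0$ the flow from $\alpha\theta_0$ converges to a point $\theta$ with $\sup_x|f_\theta(x)-f^*(x)|\ge|a_*|/2$.

**Theorem 2.** *For every $m\ge2$ there is $\varrho_m>0$ with the following property. Let $0<\varrho\le\varrho_m$, and let $A,B\subset\Delta$ be disjoint compact sets. For all $d\ge d_0(m,\varrho,A,B)$ and every target on $\mathbb R^d$ with $\|w_*\|=\varrho|a_*|>0$, some finitely supported probability measure $\mu_*$ realizes $(A,B)$.*

*Moreover, given any closed ball containing its support, every probability measure on that ball that is sufficiently close to $\mu_*$ realizes $(A,B)$.*

The proof is in Appendix A.4. It adds a last group of inputs that can be fitted both by the target and by a spurious network. The gates move the weights near the first solution when $c\in A$ and near the second when $c\in B$.

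Taking $A$ and $B$ to be single points shows that any function on $\Delta$ that determines recovery for every dataset must be injective. For $m=2$, taking interlaced intervals shows that recovery and failure can alternate arbitrarily many times as $c_2/c_1$ runs from $0$ to $1$.

## 5 Effect of sample size

The following corollaries are proved in Appendix A.5.

**Corollary 1.** *In the setting of Theorem 2, some distribution $\mu$ with a smooth, compactly supported density realizes $(A,B)$. So does the empirical measure of $n$ independent draws from $\mu$, except with probability exponentially small in $n$.*

*Given $p\in[0,1]$ and $\varepsilon>0$, the sets can be chosen so that, on each such sample, Gaussian initialization of sufficiently small scale recovers the target with probability within $\varepsilon$ of $p$.*

Hence no sample size, including the number of parameters, guarantees recovery for all input distributions.

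The conclusion of [1] points out that convergence to a local minimum is assumed there and not proved. The next result shows that it cannot be proved for every ratio, even for generic samples from one neuron.

**Corollary 2.** *Take the distribution of Corollary 1, or almost any of its successful samples with $n>2m(d+1)$. Every path in $\Delta$ from $A$ to $B$ contains a ratio whose limit trajectory is unbounded or converges to a critical point that is not a local minimum.*

Finally, the recovering set need not grow when data are added.

**Corollary 3.** *Let $(A_1,B_1),\dots,(A_k,B_k)$ be pairs of disjoint compact subsets of $\Delta$. In some dimension there exist a single-neuron target, inputs $x_1,x_2,\dots$ and sizes $n_1<\dots<n_k$ such that the first $n_j$ inputs realize $(A_j,B_j)$ for each $j$.*

## 6 Conclusion

The reduction in [1] from the initialization to the imbalance ratio cannot be pushed further without assumptions on the data. On any compact set of ratios without ties or zeros, every assignment of recovery and failure to two disjoint closed parts occurs for a tanh neuron and survives at all large sample sizes.

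Our examples do not contradict the low-dimensional experiments of [1]. They have no biases, their dimension depends on the pattern, and their inputs involve many scales. We give no explicit bound on the sample size or initialization scale at which the pattern appears. In Corollary 1, the population error after failure is positive but may be very small. Which patterns occur in a fixed dimension remains open.

## Appendix A. Proof of Theorems

We use Łojasiewicz's inequality [15]. Near a critical point $\bar\theta$ of an analytic function $L$,
$$\|\nabla L\|\ge\kappa|L-L(\bar\theta)|^{\vartheta}$$
for some $\kappa>0$ and $\vartheta\in[\frac12,1)$. It implies that bounded gradient trajectories converge.

We also use an elementary length estimate. If $\|\nabla F\|\ge1/\chi(F)$ along a gradient trajectory of $F\ge0$ that starts at level $F_0$, then
$$\text{length}\le\int_0^{F_0}\chi(u)\,du .\tag{2}$$

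Say that $\mu$ *fits* a compact set $K\subset\Delta$ if $\theta_\mu^\infty(c)$ exists and has zero loss for all $c\in K$. In that case $\theta^\infty_\mu$ is continuous on $K$. If we append input coordinates that vanish on the support of $\mu$, the limit trajectory has zero weights on them and is otherwise unchanged.

### A.1 Perturbing the data

**Lemma 1.** *The convergence in (1) is locally uniform in $(\mu,\theta_0,t)$. Hence $h_\mu(c,t)$ is jointly continuous. With $\lambda=\|\gamma\|$, its $i$-th neuron equals $e^{\lambda t}c_i(1,\gamma/\lambda)+O(e^{3\lambda t})$ as $t\to-\infty$.*

*Proof.* Write $-\nabla\ell_\mu(\theta)=H\theta+G(\theta)$. The symmetric map $H$ acts on each neuron by $(a,w)\mapsto(\gamma^\top w,a\gamma)$, so its eigenvalues lie in $\{\lambda,0,-\lambda\}$. Let $\Pi$ be the projection onto the top eigenspace. The $i$-th neuron of $\Pi\theta_0$ is $c_i(1,\gamma/\lambda)$. Since $\ell_\mu$ is even, $G$ is $\Gamma\rho^2$-Lipschitz on the ball of radius $\rho\le1$, with $\Gamma$ locally uniform in $\mu$.

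Let $\|\theta_0\|\le S$. Let $y_\alpha$ be the shifted trajectory in (1), extended by zero before its starting time. Variation of constants gives
$$y_\alpha(t)=e^{\lambda t}\Pi\theta_0+e_\alpha(t)+\int_{-\infty}^te^{H(t-u)}G(y_\alpha(u))\,du,\qquad\|e_\alpha\|\le\alpha S .$$
The first two terms together have norm at most $Se^{\lambda t}$.

Choose $t_0$ with $2Se^{\lambda t_0}\le1$ and $4\Gamma S^2e^{2\lambda t_0}\le\lambda/2$. A continuity argument gives $\|y_\alpha(t)\|\le2Se^{\lambda t}$ for $t\le t_0$. On such functions the integral operator is $\frac12$-Lipschitz in the supremum norm. Therefore
$$\sup_{t\le t_0}\|y_\alpha-y_{\alpha'}\|\le2S(\alpha+\alpha').$$
This proves locally uniform convergence up to $t_0$, and the integral equation gives the expansion. Continuous dependence of the flow handles later times. ∎

The next lemma says that very light data have almost no effect until the earlier data are fitted.

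**Lemma 2.** *Suppose $\mu$ fits $K$. Let $\nu$ be finitely supported and let $\varepsilon>0$. For all sufficiently small $\omega>0$ and all $c\in K$, the trajectory $h_{\mu+\omega\nu}(c,\cdot)$ passes through a point $\theta$ with*
$$\|\theta-\theta_\mu^\infty(c)\|<\varepsilon,\qquad\ell_\mu(\theta)\le\varepsilon\omega .$$

*Proof.* Put $L=\ell_\mu$ and fix $c_0\in K$. Choose a ball of radius less than $\varepsilon/2$ about $\theta^\infty_\mu(c_0)$ on which $\|\nabla L\|\ge\kappa L^\vartheta$. By Lemma 1, at a suitable fixed time the perturbed trajectory is as close to the center as we wish, for $c$ near $c_0$ and small $\omega$.

While the trajectory is in the ball and $L\ge\varepsilon\omega$, we have for small $\omega$
$$\|\nabla L\|\ge\kappa(\varepsilon\omega)^\vartheta\ge2\omega\|\nabla\ell_\nu\| .$$
Thus $\dot L\le-\frac12\|\nabla L\|^2$ and $\|\dot\theta\|\le\frac32\|\nabla L\|$. The length travelled is $O(L_0^{1-\vartheta})$, where $L_0$ is the starting value, so the trajectory cannot leave the ball. As $L$ decreases at a rate bounded away from zero, it reaches $\varepsilon\omega$. Continuity of $\theta_\mu^\infty$ and compactness of $K$ finish the proof. ∎

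### A.2 A region of recovery and a region of failure

From now on $a_*=m$. We use a basis $\xi_0,\dots,\xi_{d-1}$ of the input space, divided into *blocks*. For a block of $R$ basis vectors, let $b_i,b_*\in\mathbb R^R$ list their inner products with $w_i$ and $w_*$. Identify $x\in\mathbb R^R$ with the corresponding combination of these vectors. The residual there is
$$r_x=\sum_ia_i\tanh(b_i^\top x)-m\tanh(b_*^\top x).$$

A finite set $\mathcal X\subset\mathbb R^R$ defines the *block loss* $M=\frac12\sum_{x\in\mathcal X}r_x^2$. Call $\mathcal X$ *rigid* if the functions
$$\tanh(b_*^\top x),\qquad\tanh'(b_*^\top x)\,x_k,\qquad\tanh''(b_*^\top x)\,x_kx_l\quad(k\le l)\tag{3}$$
are linearly independent on $\mathcal X$.

We need two kinds of blocks. A *scalar block* has $R=1$ and $b_*=1$. The *register* has $R=m+1$ and $b_*=(0,\dots,0,1)$. Let $b_i^\dagger$ be the $i$-th coordinate vector of $\mathbb R^{m+1}$.

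**Lemma 3.** *Both kinds of blocks have rigid sets. For the register, the set can be chosen so that $(a,b)=(\mathbf 1,b^\dagger)$ is an isolated zero of $M$.*

*Proof.* Finitely many linearly independent functions remain independent on some finite set. In a scalar block the three functions (3) have different orders of magnitude at infinity, so they are independent.

For the register, let $u\in(-1,1)^m$ and $u_{m+1}=\frac1m\sum_{i\le m}u_i$. Put $x_k(u)=\operatorname{artanh}u_k$ for $k\le m+1$. At $(\mathbf 1,b^\dagger)$ the residual vanishes at every point $x(u)$.

We claim that a polynomial $p$ with $p(u,x(u))\equiv0$ is zero. Fix $u$ and restrict to a generic complex line through it. The $2(m+1)$ points of the line where some $u_k=\pm1$ are distinct, because $m\ge2$. Analytic continuation around the point $u_k=1$ changes $x_k$ by $\pm\pi\mathrm i$ and leaves the other $x_l$ unchanged. Hence $p(u,\cdot)$ vanishes on $x(u)+\pi\mathrm i\,\mathbb Z^{m+1}$, and so vanishes identically.

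At the points $x(u)$, the functions (3) are
$$u_{m+1},\qquad(1-u_{m+1}^2)x_k,\qquad-2u_{m+1}(1-u_{m+1}^2)x_kx_l .$$
The partial derivatives of $r_x$ at $(\mathbf 1,b^\dagger)$ are $u_i$ and $(1-u_i^2)x_k$, with $i\le m$. By the claim, each of these two families is linearly independent. Choose finitely many points $x(u)$ on which both remain so. This set is rigid. The residual map has injective derivative at $(\mathbf 1,b^\dagger)$, so that zero is isolated. ∎

Fix these sets, which depend only on $m$. Consider blocks $0,\dots,J$. Block $0$ is scalar and at most one block is a register. We study losses of the form
$$F=\tfrac12\hat r_0^2+\omega_0M_0+\tfrac12\sum_{k=1}^JW_k\hat r_k^2+\omega\sum_{k=1}^JM_k,\qquad\omega_0\ge\max(1,J)\,\omega>0 .\tag{4}$$
Here $\hat r_0$ is the residual at $T\xi_0$ for some $T\ge1$. For a scalar block $k\ge1$, $\hat r_k$ is the residual at its basis vector and $W_k\ge0$ is arbitrary. The register has $W_k=0$. We assume that, for every parameter vector,
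$$\|\theta\|\le3\max\{\|a\|,\|b^{(0)}\|,\dots,\|b^{(J)}\|\}.\tag{5}$$

In each block write $\delta_i=b_i-b_*$. Define
$$Q^+=\Big\{\theta:\ w_i=w_*\text{ for all }i,\ \sum_ia_i=m,\ \|a-\mathbf 1\|\le\tfrac13\Big\}\subset Q^*.$$

**Lemma 4.** *There are $\eta_1\in(0,\frac1{10}]$ and $\varepsilon_1>0$, depending only on $m$, such that the following hold under (4) and (5).*

*(i) Suppose that at the starting point $\|a-\mathbf 1\|\le\frac14$, all blocks have $\|\delta\|<\eta_1$, and $F\le\omega\varepsilon$ with $\varepsilon\le\varepsilon_1$. Then the flow converges to a point of $Q^+$ and has length $O_m(\varepsilon^{1/4})$.*

*(ii) Suppose there is a register. Let $\mathcal B$ be the compact set on which $\|(a,b)-(\mathbf 1,b^\dagger)\|\le\eta_1$ for the register and $\|\delta\|\le\eta_1$ for each scalar block. Then $F\ge2\omega\varepsilon_1$ on $\partial\mathcal B$.*

*Proof.* All implied constants depend only on $m$. We work where $\|a-\mathbf 1\|\le\frac12$ and $\|\delta\|\le\eta_1$.

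*Moments.* In one block, put
$$\mathsf m_0=\sum_ia_i-m,\qquad\mathsf m_1=\sum_ia_i\delta_i,\qquad\mathsf m_2=\sum_ia_i\delta_i\delta_i^\top,$$
and $\mathcal N=|\mathsf m_0|+\|\mathsf m_1\|+\|\delta\|^2$. Taylor's formula gives
$$r_x=\tanh(b_*^\top x)\,\mathsf m_0+\tanh'(b_*^\top x)\,x^\top\mathsf m_1+\tfrac12\tanh''(b_*^\top x)\,x^\top\mathsf m_2x+O(\|\delta\|^3).\tag{6}$$
Since $\operatorname{tr}\mathsf m_2\ge\frac12\|\delta\|^2$, rigidity gives, for small $\eta_1$,
$$M\asymp\mathcal N^2\ge\|\delta\|^4 .\tag{7}$$

*A descent direction.* Define a vector field by
$$V_a=\frac{\mathsf m_0}m\mathbf 1,\qquad V_{b_i}=\frac12\Big(\delta_i+\frac{\mathsf m_1}{\sum_ja_j}\Big).$$
Differentiating along $V$ gives $V\mathsf m_j=\mathsf m_j+O(\|\delta\|\mathcal N)$ for $j=0,1,2$. The derivative of the remainder in (6) is $O(\|\delta\|^3)$. Hence
$$Vr_x=r_x+O(\|\delta\|\mathcal N),\qquad\|V_a\|+\|V_b\|=O(\sqrt{\mathcal N}).\tag{8}$$
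This also holds for each $\hat r_k$. It is uniform in $T$, because $z\mapsto\tanh(Tz)$ has uniformly bounded derivatives up to order three on $[\frac12,\frac32]$. The component $V_a$ is the same for all blocks, so together these formulas define one field on the parameter space.

*Correction for the heavy inputs.* The derivative of $\hat r_0$ in the direction $\mathbf 1$ of $a$ is bounded below. Adding a multiple of $\mathbf 1$ of size $O(\eta_1\mathcal N_0)$ to $V_a$ therefore makes $V\hat r_0=\hat r_0$ exactly.

For a scalar block $k\ge1$, the derivative of $\hat r_k$ in the direction $\mathbf 1$ of $b^{(k)}$ is also bounded below, and this direction affects no other block. A correction of size $O(\eta_1(\mathcal N_0+\mathcal N_k))$ makes $V\hat r_k=\hat r_k$.

By (7) and (8), the corrected field satisfies
$$VM_k\ge2M_k-O(\eta_1)(M_0+M_k).$$
Summing and using $J\omega\le\omega_0$ gives $VF\ge2F-O(\eta_1)F\ge F$ for small $\eta_1$. By (5) and (7), $\|V\|=O((F/\omega)^{1/4})$. Consequently
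$$\|\nabla F\|\gtrsim F\,(F/\omega)^{-1/4}.\tag{9}$$

*Conclusion.* By (2), the length of the trajectory in our region is $O(\varepsilon^{1/4})$. For small $\varepsilon_1$ this keeps $\|a-\mathbf 1\|\le\frac13$. By (7), $\|\delta\|^4\lesssim F/\omega\le\varepsilon_1$ in each block, so $\|\delta\|$ never reaches $\eta_1$. The trajectory therefore converges. Its limit has $F=0$ by (9), and lies in $Q^+$ by (7). This proves (i).

For (ii), choose $\eta_1$ also so small that the register loss has no other zero within distance $\eta_1$ of $(\mathbf 1,b^\dagger)$. At each point of $\partial\mathcal B$, either the register or a scalar block then has loss bounded below by a positive constant depending only on $m$. Decrease $\varepsilon_1$ accordingly. ∎

### A.3 Proof of Theorem 1

Let $e_0,e_1,\dots$ be the standard basis. We construct vectors
$$\xi_k=s_ke_k+\sum_{j<k}\beta_{kj}\xi_j,$$
and define the target by $w_*^\top\xi_k=1$. Adding a vector changes neither the earlier coordinates of $w_*$ nor the earlier labels. Write $z_k=(w_i^\top\xi_k)_{i\le m}\in\mathbb R^m$.

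**Storing the ratio.** Put
$$\tau_i(c)=\log c_i-\frac1m\sum_j\log c_j .$$
The map $\tau$ is a homeomorphism from $\Delta$ onto the strictly decreasing vectors with sum zero. For large $T$, let $s=\sinh T$ and $s_0=s/T$. Let $\mu_0$ be the measure on $\mathbb Re_0$ whose loss is $\frac12\hat r_0^2+\omega_0M_0$.

**Lemma 5.** *For all large $T$ and sufficiently small $\omega_0$, the measure $\mu_0$ fits $K$. Uniformly in $c\in K$, its convergence point satisfies*
$$z_0=\mathbf 1,\qquad\sum_ia_i=m,\qquad s(a-\mathbf 1)=\tau(c)+O(T^{-1/2}).$$

*Proof.* First let $\omega_0=0$. The only input is $se_0$. With $r=\hat r_0$,
$$\dot a_i=-r\tanh(sw_i),\qquad\dot w_i=-rsa_i\operatorname{sech}^2(sw_i).$$
The quantity $s^2a_i^2-\sinh^2(sw_i)$ is conserved. By Lemma 1 it vanishes on the limit trajectory, where
$$u_i:=sa_i=\sinh(sw_i)>0 .$$
With $\psi(u)=u^2/\sqrt{1+u^2}$, the equations become
$$\dot u_i=-sr\frac{u_i}{\sqrt{1+u_i^2}},\qquad sr=\sum_i\psi(u_i)-m\psi(s).$$

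Let $\Phi'(u)=\sqrt{1+u^2}/u$. Each difference $\Phi(u_i)-\Phi(u_j)$ is constant, and letting $t\to-\infty$ shows that it equals $\log(c_i/c_j)$. The $u_i$ increase along this curve to its unique point with $r=0$.

At that point $s$ lies between the smallest and largest $u_i$. Since $\Phi'\ge1$, we get $u_i=s+O(1)$. Using $\psi'(s)\to1$ and $\psi''(u)=O(u^{-3})$ gives $\sum_i(u_i-s)=O(s^{-3})$. Using $\Phi'(u)=1+O(u^{-2})$ then gives
$$u_i=s+\tau_i+O(s^{-2}).$$
Moreover,
$$\delta_i=\frac{\operatorname{arsinh}u_i}{T}-1=\frac1T\Big(\frac{u_i-s}{\sqrt{1+s^2}}+O(s^{-2})\Big).$$
Thus $\mathsf m_0=O(s^{-4})$, $\mathsf m_1=O(s^{-2}T^{-1})$ and $\|\delta\|^2=O(s^{-2}T^{-2})$. It follows that $M_0=O(s^{-4}T^{-2})$.

Now take $\omega_0>0$ small. By Lemma 2, the trajectory passes within distance $s^{-2}$ of this point at a time when $F/\omega_0=O(s^{-4}T^{-2})$. Apply Lemma 4(i) with $J=0$ and $\omega=\omega_0$. Condition (5) holds because $s_0\ge1$. The trajectory converges to $Q^+$ after a further length $O(s^{-1}T^{-1/2})$. ∎

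**Gates.** Let $\Psi(z)=\int_0^z\cosh^2u\,du$. For $\|a-\mathbf 1\|<\frac1{10}$ and $p\in\mathbb R^m$, consider the curve $z(\Lambda)$ defined by
$$\Psi(z_i)=\Psi(p_i)+a_i\Lambda,\qquad\Lambda\in\mathbb R.\tag{10}$$
Along it, $\sum_ia_i\tanh z_i$ has positive derivative and runs from $-\sum_ia_i$ to $\sum_ia_i$. Let $\mathcal G(a,p)$ be the unique point of the curve where this sum equals $m\tanh1$. The map $\mathcal G$ is analytic.

**Lemma 6.** *Suppose $\mu$ is supported in the span of $\xi_0,\dots,\xi_{k-1}$ and fits $K$. Fix the coefficients $\beta_{kj}$. Suppose that, at every $\theta_\mu^\infty(c)$, both $a$ and $p=\sum_{j<k}\beta_{kj}z_j$ are within $\frac1{50}$ of $\mathbf 1$.*

*Given $\varepsilon>0$, take $s_k$ sufficiently large and then $W>0$ sufficiently small. The measure obtained by adding mass $W$ at $\xi_k$ fits $K$. At its convergence point, the old parameters are within $\varepsilon$ of $\theta_\mu^\infty(c)$ and $z_k$ is within $\varepsilon$ of $\mathcal G(a,p)$.*

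*Proof.* By compactness it suffices to treat $c$ near a fixed $c_0$. Let $X$ denote the old parameters, let $L(X)=\ell_\mu$, and let $r$ be the residual at $\xi_k$. The new loss is $F=L+\frac W2r^2$.

Consider the curve (10) for the values of $a$ and $p$ at $\theta^\infty_\mu(c_0)$. At $z=p$ the residual is less than $m/10$ in absolute value. The arc on which $|r|\le m/5$ is compact, since $\sum_ia_i\ge0.98m>m(\tanh1+\frac15)$.

We work in the region where $X$ lies in a small Łojasiewicz ball about $\theta_\mu^\infty(c_0)$, $z_k$ is within distance $1$ of this arc, and $|r|\le m$. Constants below do not depend on $s_k$ or $W$. Given $\zeta>0$ and $s_k$, Lemma 1 shows that for $c$ near $c_0$ and small $W$ the trajectory reaches a point where $X$ is within $\zeta$ of the center, $z_k$ is within $\zeta$ of $p$, and $F\le\zeta$. The neighborhood of $c_0$ can be chosen using $\mu$ alone.

In the region, $\nabla_Xr$ is bounded, while the gradient of $r$ in the new weights has norm $\gtrsim s_k$. For large $s_k$,
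$$\|\nabla F\|^2\gtrsim\|\nabla L\|^2+s_k^2W^2r^2 .$$
If $L\ge F/2$, this gives $\|\nabla F\|\gtrsim F^\vartheta$. Otherwise $F\le Wr^2\le Wm^2$ and $\|\nabla F\|\gtrsim s_k\sqrt{WF}$. By (2), the subsequent length in the region is
$$O(\zeta^{1-\vartheta}+s_k^{-1}).\tag{11}$$

The equation for $z_k$ is
$$\dot z_{k,i}=-Ws_k^2\,r\,a_i\operatorname{sech}^2z_{k,i}+O(\|\dot X\|).$$
Therefore
$$\frac d{dt}\frac{\Psi(z_{k,i})}{a_i}=-Ws_k^2\,r+O(\|\dot X\|),\qquad\frac d{dt}|r|\le O(\|\dot X\|).$$
The main term in the first equation does not depend on $i$. After integration, $z_k$ stays within distance (11) of the curve (10), and $|r|$ increases by at most (11).

For small $\zeta$ and large $s_k$, the trajectory thus never leaves the region. It converges, and the gradient bounds force $F=0$ at the limit. There $z_k$ is arbitrarily close to the unique zero of the residual on the arc, which is $\mathcal G(a,p)$. ∎

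**What the gates compute.** Let $K'$ be a compact set of vectors satisfying
$$a_1>\dots>a_m,\qquad\sum_ia_i=m,\qquad\|a-\mathbf 1\|\le\tfrac1{100}.$$
A *program* is a finite sequence of maps $K'\to\mathbb R^m$ of the form
$$Z_0=\mathbf 1,\qquad p_k=\sum_{j<k}\beta_{kj}Z_j,\qquad Z_k(a)=\mathcal G(a,p_k(a)),\qquad1\le k\le N,$$
with real constants $\beta_{kj}$. Its *cost* is
$$\sum_{k=1}^N\sup_{K'}\big(\|p_k-\mathbf 1\|+\|Z_k-\mathbf 1\|\big).$$
Its *outputs* are the linear combinations of the $Z_k$. Small cost will allow Lemma 4 to erase the intermediate results.

**Lemma 7.** *Every continuous map $K'\to\mathbb R^m$ is a uniform limit of outputs of programs whose costs tend to zero.*

*Proof.* Let $\mathcal F$ be the set of such limits. Programs can be concatenated, so $\mathcal F$ is a closed vector space. It contains $\mathbf 1$.

*Two operations.* Let $P$ be the orthogonal projection onto $a$, and let $P^\perp=I-P$. Write
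$$\mathcal G(a,\mathbf 1+\epsilon v)=\mathbf 1+\epsilon u+\epsilon^2q(v)+O(\epsilon^3).$$
With $k_0=\tanh1$, the two equations defining $\mathcal G$ give
$$P^\perp(u-v)=0,\quad Pu=0,\quad P^\perp\big(q+k_0(u^2-v^2)\big)=0,\quad P(q-k_0u^2)=0.$$
Hence
$$u=P^\perp v,\qquad q(v)=k_0\big[P^\perp(v^2-u^2)+P(u^2)\big].$$
If $v$ is an output, append two gates with inputs $\mathbf 1\pm\epsilon v$. They cost $O(\epsilon)$, and their first and second difference quotients approximate $u$ and $2q(v)$. So $\mathcal F$ is closed under $P^\perp$ and $q$.

Define the closed spaces
$$\mathcal U=\{u\in\mathcal F:u\perp a\},\qquad\mathcal S=\{\varphi\in C(K'):\varphi a\in\mathcal F\}.$$
Let $Du=P^\perp(au)$. This is a symmetric positive definite operator on $a^\perp$. Decomposing $\mathbf 1$ gives
$$\varphi_0:=m/\|a\|^2\in\mathcal S,\qquad u_0:=\mathbf 1-\varphi_0a\in\mathcal U .$$
For $u\in\mathcal U$ and $\varphi\in\mathcal S$,
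$$q(u)=\frac{k_0}m\varphi_0\langle Du,u\rangle\,a,\qquad q(u+\varphi a)-q(u-\varphi a)=4k_0\varphi Du .$$
By polarization, for $u,u'\in\mathcal U$ and $\varphi\in\mathcal S$,
$$\varphi_0\langle Du,u'\rangle\in\mathcal S,\qquad\varphi Du\in\mathcal U.\tag{12}$$

*Scalar multipliers.* Let $\mathcal A=\{\varphi\in C(K'):\varphi\,\mathcal U\subset\mathcal U\}$. It is a closed algebra containing the constants.

The spectrum of $\varphi_0D$ lies in a fixed compact interval of $(0,\infty)$. Its inverse is thus a uniform limit of polynomials in $\varphi_0D$, and so preserves $\mathcal U$. By (12), $\varphi/\varphi_0\in\mathcal A$ for every $\varphi\in\mathcal S$. In particular,
$$\langle Du,u'\rangle\in\mathcal A\qquad(u,u'\in\mathcal U).\tag{13}$$
Take $u=(\varphi_0D)^{-1}u_0$ and $u'=u_0$. Then $\mathcal A$ contains $\|u_0\|^2/\varphi_0=\|a\|^2-m$. It therefore contains $\|a\|^2$ and, by polynomial approximation, its reciprocal. It follows that $D\,\mathcal U\subset\mathcal U$.

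Let $u_j=D^ju_0\in\mathcal U$. Since $Du_0=-\varphi_0P^\perp(a^2)$, (13) gives $\langle a^2,u_j\rangle\in\mathcal A$. The recurrence
$$u_{j+1}=au_j-\frac{\langle a^2,u_j\rangle}{\|a\|^2}\,a$$
shows that $u_j$ is an entrywise polynomial in $a$ of degree $j+1$. Its coefficients lie in $\mathcal A$, and its leading coefficient is $-\varphi_0$.

Expanding $\langle a^2,u_j\rangle$ and using induction, we find that all power sums $\sum_ia_i^l$ belong to $\mathcal A$. These separate decreasing vectors. By the Stone–Weierstrass theorem, $\mathcal A=C(K')$.

*Conclusion.* At each point of $K'$, the vectors $a,u_0,\dots,u_{m-2}$ have the same span as $\mathbf 1,a,\dots,a^{m-1}$. This span is $\mathbb R^m$, because the $a_i$ are distinct. Thus $u_0,\dots,u_{m-2}$ form a continuous basis of $a^\perp$, and $\mathcal U$ contains every continuous map orthogonal to $a$. Finally $\langle Du_0,u_0\rangle>0$, so (12) gives $\mathcal S=C(K')$. ∎

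**Proof of Theorem 1.** Extend $g=(g_1,\dots,g_m)$ continuously to $\Delta$. Apply Lemma 5 with $T$ large, and let $K'$ be the set of resulting vectors $a(c)$, $c\in K$. It satisfies the conditions preceding Lemma 7. The map
$$\tilde g(a)=g\big(\tau^{-1}(s(a-\mathbf 1))\big)$$
is continuous on $K'$. As $T\to\infty$, we have $a(c)\to\mathbf 1$ and $\tilde g(a(c))\to g(c)$ uniformly on $K$.

By Lemma 7, a program of arbitrarily small cost has $R$ outputs approximating the $R$ coordinates of $\tilde g$. Let the columns of $E$ be the corresponding combinations of $\xi_0,\dots,\xi_N$.

Starting from $\mu_0$, apply Lemma 6 once for each gate. The program is now fixed and $\mathcal G$ is continuous. We can therefore choose the successive tolerances so that the final values of $a,z_0,\dots,z_N$ are arbitrarily close to $a(c),Z_0(a(c)),\dots,Z_N(a(c))$. The resulting measure $\mu_N$ fits $K$, and its convergence points satisfy
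$$\|a-\mathbf 1\|<\varepsilon,\qquad\|E^\top w_i-g_i(c)\|<\varepsilon,\qquad\sum_{k=0}^N\big(|\mathsf m_0|+\|z_k-\mathbf 1\|\big)<\varepsilon .\tag{14}$$
This proves the theorem. ∎

The construction leaves three freedoms. The scale $s_0$ can be arbitrarily large. The length $N$ can be increased by gates with input $\mathbf 1$, which cost nothing. Once the program is fixed, $s_1,\dots,s_N$ can be arbitrarily large.

### A.4 Proof of Theorem 2

**Normalization.** Multiplying the student and target parameters by a positive constant, and dividing the inputs by it, maps trajectories to trajectories and preserves ratios. So does an orthogonal change of the inputs and input weights. Since tanh is odd, it suffices to treat one target with $a_*=m$ and $\|w_*\|=m\varrho$. We also postpone normalizing the total mass, since that only rescales time.

Choose $\eta>0$, depending only on $m$, such that $\eta\sqrt m<\eta_1/2$ and such that a scalar block has loss less than $\varepsilon_1/4$ when $b=(1-\eta)\mathbf 1$ and $\sum_ia_i=m$. Set $\varrho_m=\eta/m$.

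**Step 1: the basis.** Let $K=A\cup B$ and $R=m+1$. Define $g_i=(0,\dots,0,1)$ on $A$ and $g_i=b_i^\dagger$ on $B$. Run the construction of Theorem 1 with $\varepsilon$ small in terms of $m$, and with $s_0\ge2/(m\varrho)$.

Append a scalar block and a register, with basis vectors
$$\xi_{N+1}=s'e_{N+1}+(1-\eta)\xi_0,\qquad\xi_{N+1+l}=s''e_{N+1+l}+E_l\quad(1\le l\le m+1),$$
where $E_l$ is the $l$-th column of $E$. Extend $w_*$ so that both blocks have their prescribed value $b_*$. The dimension $d=N+m+3$ can be any sufficiently large integer.

The coordinates $0$ and $N+1$ of $w_*$ are $1/s_0$ and $\eta/s'$. All its other coordinates tend to zero as $s_1,\dots,s_N,s''\to\infty$. Take these scales so large that those coordinates have total norm at most $m\varrho/2$. Since $m\varrho\le\eta$, some $s'\ge1$ then gives $\|w_*\|=m\varrho$ exactly.

To check (5), let $\mathfrak b$ be the maximum on its right side. The weights on coordinates $0$ and $N+1$ have norms at most $\mathfrak b$ and $2\mathfrak b$. For large $s_1,\dots,s_N,s''$, all remaining input weights have total norm at most $\mathfrak b$. Hence $\|\theta\|^2\le7\mathfrak b^2$.

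**Step 2: the decision.** Let $J=N+2$, and let $\nu$ be the measure with loss $\sum_{k=1}^JM_k$. At $\theta_{\mu_N}^\infty(c)$, the weights on the appended coordinates vanish. The last scalar block therefore holds $(1-\eta)z_0$, and the register holds $(E^\top w_i)_i$.

By (14), the gate blocks have total loss $O_m(\varepsilon^2)$. So does the register, because it is near a zero of its loss in both cases. Thus $\ell_\nu<\varepsilon_1/2$ at this point.

Put $\mu_*=\mu_N+\omega\nu$, with $\omega\le\omega_0/J$ small. Its loss $F$ has the form (4). By Lemma 2, each limit trajectory passes arbitrarily near $\theta_{\mu_N}^\infty(c)$ at a time when $F<\omega\varepsilon_1$.

If $c\in A$, Lemma 4(i) shows that the trajectory converges to $Q^+$. If $c\in B$, the trajectory enters the open set
$$U_B=\{\theta\in\operatorname{int}\mathcal B:\ F(\theta)<\omega\varepsilon_1\}.$$

**Step 3: stability of failure.** For $\mu$ near $\mu_*$, we have $|\ell_\mu-F|<\omega\varepsilon_1/4$ on $\mathcal B$. By Lemma 4(ii), an $\ell_\mu$-trajectory from $U_B$ cannot reach $\partial\mathcal B$. It is bounded, so it converges to a point of $\mathcal B$.

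On $\mathcal B$ we have $|w_i^\top\xi_{d-1}|\le0.1$ and $|a_i|\le1.1$. Thus $|f_\theta(\xi_{d-1})|\le0.11m$, whereas $f^*(\xi_{d-1})=m\tanh1>0.76m$. The error exceeds $m/2$.

**Step 4: stability of recovery.** Regard the whole input space as one block in the standard basis, so that $\delta_i=w_i-w_*$. Constants may now depend on $\mu_*$ and on the ball containing the supports.

Let $\mathcal T_x(\mathsf m)$ be the part of (6) that is linear in the moments. Suppose $\mathsf m_2\succeq0$ and $\mathcal T_x(\mathsf m)=0$ on the support of $\mu_*$. Rigidity of each original block gives
$$\mathsf m_0=0,\qquad\xi_k^\top\mathsf m_1=0,\qquad\xi_k^\top\mathsf m_2\xi_k=0\quad\text{for all }k.$$
Since the $\xi_k$ form a basis and $\mathsf m_2\succeq0$, it follows that $\mathsf m=0$.

By compactness, $\int\mathcal T_x(\mathsf m)^2d\mu\gtrsim\|\mathsf m\|^2$ on the cone $\mathsf m_2\succeq0$, uniformly for $\mu$ near $\mu_*$. Hence $\ell_\mu\asymp\mathcal N^2$ on a fixed neighborhood of $Q^+$. On a smaller fixed neighborhood, the uncorrected field in (8) satisfies
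$$V\ell_\mu\ge\ell_\mu,\qquad\|V\|=O(\ell_\mu^{1/4}).$$
By (2), trajectories there have length $O(\ell_\mu^{1/4})$. So there is an open set $U_A\supset Q^+$, independent of $\mu$, from which every trajectory converges to a point with $\mathcal N=0$. Such a point lies in $Q^*$.

**Step 5: small initialization.** By Lemma 1 and compactness, the following holds for all $\mu$ near $\mu_*$. Every $h_\mu(c,\cdot)$ with $c\in A$ enters $U_A$, and every one with $c\in B$ enters $U_B$.

Given $\theta_0$ with $c(\theta_0)=c\in K$, permute its neurons, change their signs and rescale so that $C(\theta_0)=2\|\gamma\|c$. By (1), the flow from $\alpha\theta_0$ enters the same open set for all sufficiently small $\alpha$. Steps 3 and 4 show that $\mu$ realizes $(A,B)$. ∎

### A.5 Proof of the corollaries

**Corollary 1.** Fix a ball containing the support of $\mu_*$ in its interior. A sufficiently narrow mollification $\mu$ of $\mu_*$ lies in the open neighborhood given by Theorem 2. That neighborhood contains all probability measures on the ball whose integrals of finitely many bounded continuous functions are close to those of $\mu$. Hoeffding's inequality gives the claim about samples.

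For the last statement, choose $A$ and $B$ with uniform probabilities greater than $p-\varepsilon/2$ and $1-p-\varepsilon/2$. The ratio of a Gaussian $\theta_0$ is uniform on $\Delta$ for every sample. Dominated convergence as $\alpha\to0$ finishes the proof. ∎

**Corollary 2.** For a distribution with a density, analyticity gives $\ell^{-1}(0)=Q^*$. For samples we use Sontag's theorem [16]: for a jointly real-analytic family of functions on $\mathbb R^d$ with $r$ parameters, almost every tuple of $2r+1$ inputs distinguishes any two different members. So $\ell^{-1}(0)=Q^*$ almost surely when $n>2m(d+1)$.

Suppose that every ratio on a path from $A$ to $B$ leads to a local minimum. Then $\theta^\infty$ is continuous along the path. By Łojasiewicz's inequality, the loss is locally constant on the critical set, so $\ell(\theta^\infty)$ is constant along the path. It is zero at the endpoint in $A$. At the endpoint in $B$ it is positive, since $\theta^\infty\notin Q^*$. This is a contradiction. ∎

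**Corollary 3.** Take $\varrho=\varrho_m$ and a dimension large enough for all $k$ pairs. For one fixed target, Theorem 2 gives $k$ nonempty open sets of measures on a common ball. Starting from any finite sample in the ball, we can append enough points to move the empirical measure into any one of these sets. Do so for $j=1,\dots,k$ in turn. ∎
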